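# The Optimal Sparsity of Linear SVM Classification Based on One-Pass Sampling of Gaussian Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Markov sampling has been observed to reduce the number of support vectors in support vector machine classification (SVMC) when the dataset is large compared with the input dimension. We determine how far this effect can be pushed by a sampler that sees each sample once and accepts or rejects it immediately. The setting is the linear kernel without offset and $n$ standard Gaussian inputs in dimension $d$, where $d\to\infty$ and $\ln n/\ln d\to\infty$. If the classifier has at most $\kappa d$ support vectors, $0<\kappa<1$, then with high probability its angle to the Bayes direction is at least $n^{-\mu-o(1)}$, where $\mu=\ell/(1+\ell)$ and $\ell=\ln\frac1{1-\kappa}$. This holds for every training set size and regularization parameter, even if the sampler knows the distribution. A polynomial-time sampler attains the exponent when given an accurate enough preliminary direction. Consequently, for logistic or probit labels, one pass can give excess misclassification error $n^{-1+o(1)}$ if and only if $\kappa\ge 1-1/e$.**

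***Index Terms*—Learning rate, lower bound, Markov sampling, sparsity, support vector machine classification (SVMC).**

## I. Introduction

The classifier produced by a support vector machine (SVM) is determined by its support vectors [1], and their number is the usual measure of its size. Steinwart [2] proved that, for universal kernels and noisy labels, this number grows linearly with the number of independent training samples. Cotter *et al.* [3] sparsified a trained SVM and obtained a support size that is optimal in the worst case in terms of the norm.

Xu *et al.* [4] kept the learning algorithm and changed the training set. Their Markov sampling algorithm draws candidates from a dataset one at a time and accepts each with a probability computed from a preliminary model. It roughly halved the number of support vectors on their six datasets of lowest dimension, and they linked the effect to the size of the dataset relative to the dimension. Zou *et al.* [5] studied an iterated version. The evidence for sparsity in [4] is numerical, and it raises a question: given $n$ samples in dimension $d$, how few support vectors can an accept–reject scheme leave at a prescribed learning rate?

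Related works mostly allow selection from the whole dataset. Ma *et al.* [6] obtained sharp selection rates for the Gaussian mean and the large-margin classifier in one dimension. Sorscher *et al.* [7] analyzed margin-based pruning of Gaussian data by the replica method. Hanneke *et al.* [8] showed that, on worst-case separable datasets, the affine maximum-margin classifier needs exactly $d+1$ selected samples. For sequential selection, Sabato and Hess [9] proved gaps between pool-based and stream-based algorithms, and Cui *et al.* [10] studied query schedules for online learning from Gaussian streams.

We answer the question for linear SVMC and Gaussian inputs by finding the exact exponent of the learning rate. The main difficulty is the lower bound. A sampler may accept almost all samples, and SVMC then chooses the support vectors with hindsight. We show that this hindsight does not change the exponent, because no subset of a Gaussian dataset has many small parts that a hyperplane can cut off.

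Section II fixes the model. Section III states the results and proves the lower bounds. Section IV gives the matching algorithm. Section V discusses the results, and Section VI concludes.

## II. Preliminaries

### A. SVMC Algorithm

Let $x\sim N(0,I_d)$, $y\in\{-1,1\}$ and $\Pr\{y=1\mid x\}=\eta(\langle w_*,x\rangle)$, where $w_*$ is a unit vector. We assume that

$$\eta(-t)=1-\eta(t),\qquad \eta(t)\ge\tfrac12\ \text{ for }t>0,\qquad |\eta(t)-\eta(1)|\le L|t-1|. \tag{1}$$

This includes noise-free, logistic and probit labels. The Bayes rule is $f_c=\operatorname{sgn}\langle w_*,\cdot\rangle$. The dataset consists of $n$ independent copies $(x_t,y_t)$ of $(x,y)$. Put $z_t=y_tx_t$. If $\varphi$ is the standard Gaussian density, then $z_t$ has density

$$2\eta(\langle w_*,z\rangle)\varphi(z)\le 2\varphi(z). \tag{2}$$

For a training multiset $S$ of size $m$, linear SVMC as defined in [4] returns

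$$w_S=\arg\min_w\Big\{\frac1m\sum_{z\in S}(1-\langle w,z\rangle)_++\lambda|w|^2\Big\}.$$

Put $c=1/(2\lambda m)$. The solution is characterized by $w_S=\sum_{z\in S}a_zz$, where $0\le a_z\le c$ and

$$a_z>0\Rightarrow\langle w_S,z\rangle\le1,\qquad a_z<c\Rightarrow\langle w_S,z\rangle\ge1. \tag{3}$$

We also allow the hard-margin case $c=\infty$. We say that $w_S$ *has at most $k$ support vectors* if (3) holds with at most $k$ nonzero coefficients, copies of a sample being counted separately.

Let $\theta(w)\in[0,\pi]$ be the angle between $w$ and $w_*$, with $\theta(0)=\pi/2$. Write $\chi_N$ for the length of a standard Gaussian vector in $\mathbb R^N$. Integrating over the two wedges where the classifiers disagree gives the excess misclassification error

$$\mathcal R(w)-\mathcal R(f_c)=\frac1\pi\int_0^{\theta(w)}\mathrm E\,[2\eta(\chi_2\sin s)-1]\,ds. \tag{4}$$

For noise-free labels this is $\theta(w)/\pi$. We call $\eta$ *regular* if $c_1\min\{t,1\}\le2\eta(t)-1\le c_2t$ for all $t\ge0$ and some $c_1,c_2>0$. The logistic and probit links are regular. For regular $\eta$ the integrand is of order $\sin s$, so (4) lies between two constant multiples of $\theta(w)^2$.

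### B. Sampling Schemes

A sampler accepts some of the $n$ samples. The training multiset contains each accepted sample at least once, and nothing else.

*Definition 1:* A sampler is *one-pass* if its decision on sample $t$ depends only on samples $1,\dots,t$ and on randomness independent of the dataset. It may know $w_*$ and $\eta$, and its time and memory are unrestricted.

*Definition 2:* A sampler is *score-based* if the accepted indices depend only on $(y_t,\langle w_0,x_t\rangle)_{t\le n}$ and on independent randomness, where $w_0$ is independent of the dataset. It may make any number of passes.

The algorithm of [4] is one-pass when no sample is drawn twice. It is score-based when its linear preliminary model is trained on separate data.

## III. Estimating Learning Rates of Sparse Classifiers

Fix $0<\kappa<1$ and put

$$k=\lfloor\kappa d\rfloor,\qquad \ell=\ln\frac1{1-\kappa},\qquad \mu=\frac{\ell}{1+\ell}.$$

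Note that $(1-\mu)\ell=\mu$. The dataset will be large relative to the dimension in the sense that

$$d\ge C,\qquad n\ge d^{\,C}. \tag{5}$$

We write $o(1)$ for a quantity that tends to zero as $C\to\infty$, uniformly over pairs $(d,n)$ satisfying (5).

### A. Main Results

*Theorem 1:* For any $\epsilon>0$ there is $C=C(\kappa,\epsilon)$ such that, under (5), every one-pass sampler has the following property with probability at least $1-3/n$. For all $\lambda$ and all multiplicities of the accepted samples, if $w_S$ has at most $k$ support vectors, then

$$\theta(w_S)\ge n^{-\mu-\epsilon}.$$

*Theorem 2:* For any $\epsilon,\delta>0$ there is $C=C(\kappa,\epsilon,\delta,L)$ such that the following holds under (5). Let $v$ be a unit vector, independent of the dataset, with $\theta(v)\le d^{-2}$. With probability at least $1-\delta$, the one-pass Algorithm 1 of Section IV, with input $v$, accepts a set $S$ of exactly $k$ samples, and for every $\lambda\le1/(2k)$,

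$$\theta(w_S)\le\theta(v)+n^{-\mu+\epsilon}.$$

Taking $v=w_*$ shows that $\mu$ is the exact exponent for one-pass samplers. Estimating $v$ from the data gives a threshold.

*Corollary 1:* Let $\eta$ be regular and $\epsilon,\delta>0$. Under (5) with $C=C(\kappa,\epsilon,\delta,\eta)$, each of the following holds with probability at least $1-\delta$.

1) For any given one-pass sampler, every resulting $w_S$ with at most $k$ support vectors satisfies $\mathcal R(w_S)-\mathcal R(f_c)\ge n^{-2\mu-\epsilon}$.
2) A one-pass sampler that knows neither $w_*$ nor $\eta$ yields at most $k$ support vectors and $\mathcal R(w_S)-\mathcal R(f_c)\le n^{-\min\{2\mu,1\}+\epsilon}$.

Thus one pass attains learning rates arbitrarily close to $n^{-1}$ if and only if $\kappa\ge1-1/e$.

The last theorem shows that an acceptance rule based on the loss of a preliminary linear model cannot approach this limit.

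*Theorem 3:* For any $\epsilon>0$ there is $C=C(\kappa,\epsilon)$ such that, under (5), every score-based sampler has the following property with probability at least $1-3/n$. For all $\lambda$ and all multiplicities, if $w_S$ has at most $k$ support vectors, then $\theta(w_S)\ge n^{-\epsilon}$.

*Remark 1:* These statements differ from earlier ones in two ways.

1) The budgets in [6]–[8] concern the number of selected samples. Theorem 1 restricts only the number of support vectors, the quantity reported in [4]. In particular, it covers every training set of size at most $k$.
2) The lower bounds in [3] and [8] are worst-case statements. Theorem 1 holds for each distribution in (1) and gives the dependence on the dataset size. We know of no earlier determination of this trade-off for sequential selection.

### B. Main Tools

We use five lemmas. The first collects known facts.

*Lemma 1 ([16], [17]):* Let $G$ be an $N\times M$ standard Gaussian matrix, $N\ge M$. Its upper triangular Gram–Schmidt factor has independent entries, which are $N(0,1)$ above the diagonal and $\chi_N,\dots,\chi_{N-M+1}$ on it. For $t>0$, each of the events $s_{\min}(G)\le\sqrt N-\sqrt M-t$ and $\chi_N\ge\sqrt N+t$ has probability at most $e^{-t^2/2}$.

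*Lemma 2:* Let $0<x<1$.

1) $\Pr\{\chi_r\le x\}\le x^r$.
2) Let $V\subset\mathbb R^{d-1}$ be a subspace of dimension $a-1$, and let $g\notin V$. Let $V'$ be spanned by $V$ and $j\ge1$ independent standard Gaussian vectors, where $a+j<d$. Then
$$\Pr\{\operatorname{dist}(g,V')\le x\operatorname{dist}(g,V)\}\le2^dx^{d-a-j}.$$

*Proof:* A standard normal variable lies in a given interval of length $2x$ with probability at most $x$. This gives 1). For 2), put $r=d-a-j$. By rotation invariance in $V^\perp$, the squared ratio of the distances has the law of $\chi_r^2/(\chi_r^2+\chi_j^2)$, with $\chi_r$ and $\chi_j$ independent. Markov's inequality bounds the probability by

$$\mathrm E\exp\Big(\frac{\chi_j^2}4-\frac{1-x^2}{4x^2}\chi_r^2\Big)=2^{j/2}\Big(\frac{2x^2}{1+x^2}\Big)^{r/2}\le2^dx^r.\qquad\blacksquare$$

*Definition 3:* A subset $F$ of a finite set $A\subset\mathbb R^d$ is a *cut* of $A$ if $|F|\le d$ and some nonconstant affine function is nonpositive on $F$ and nonnegative on $A\setminus F$.

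For fixed $d$, a set of $n$ points can have order $n^{\lfloor d/2\rfloor}$ cuts, as the facets of a cyclic polytope show. The next two lemmas show that no sampler can extract such a set from Gaussian data. Lemma 3 combines the packing of Macbeath regions [11], [12], which was used to count faces in [13], with the sampling argument of Clarkson and Shor [14].

*Lemma 3:* Let $Z\subset\mathbb R^d$ be a finite set in general position, contained in a convex set of volume $V_1$. Suppose that $0<V_0\le V_1$ and that every convex set of volume less than $V_0$ contains at most $3d$ points of $Z$. Then every $A\subset Z$ has at most $(2^{13}d)^dV_1/V_0$ cuts.

*Proof:* Call a $d$-element set $B\subset A$ a *facet* of $A$ if one open side of its hyperplane contains no point of $A$. Call it *shallow* if one open side contains at most $d$ points of $A$. All bounds below are trivial when $|A|\le3d$, so assume $|A|>3d$. Then $P=\operatorname{conv}A$ has volume at least $V_0$.

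*Step 1: $A$ has at most $f=(192d)^dV_1/V_0$ facets.* For $x\in P$ define the symmetric convex set $K(x)=(P-x)\cap(x-P)$. Its volume is continuous in $x$. The substitution $(x,p)\mapsto(x+p,x-p)$ gives

$$\int_P\operatorname{vol}K(x)\,dx=2^{-d}(\operatorname{vol}P)^2,$$

so some $o\in P$ has $\operatorname{vol}K(o)\ge2^{-d}V_0$.

Let $B$ be a facet with centroid $b$, and put $x_s=(1-s)b+so$. We have $\operatorname{vol}K(x_0)=0$ and $K(x_{1/2})\supset\frac12K(o)$. Hence for some $s\le\frac12$ the point $x_B=x_s$ satisfies

$$\operatorname{vol}K(x_B)=(12d)^{-d}V_0.$$

For $z\in B$, both points $b\pm(z-b)/d$ lie in $\operatorname{conv}B$, so $z-b\in2dK(x_B)$. Also $b-x_B\in K(x_B)$, since $x_0,x_{2s}\in P$. Therefore

$$B\subset x_B+(2d+1)K(x_B). \tag{6}$$

Suppose that $x+\frac12a=x'+\frac12a'$, where $a\in K(x)$ and $a'\in K(x')$. For $p\in K(x')$, the points $x+\frac12a\pm\frac12p$ lie in $P$. Averaging them with $x-a\in P$, with weights $\frac23$ and $\frac13$, gives $x\pm p/3\in P$. Thus $K(x')\subset3K(x)$ and $x'-x\in2K(x)$, so

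$$x'+(2d+1)K(x')\subset x+(6d+5)K(x). \tag{7}$$

Choose a maximal family of facets whose regions $x_B+\frac12K(x_B)\subset P$ are disjoint. By volume it has at most $(24d)^dV_1/V_0$ members. By (6) and (7), every facet lies in $x_B+(6d+5)K(x_B)$ for some member $B$. This set has volume less than $V_0$, so it contains at most $3d$ points of $Z$ and at most $8^d$ facets. Step 1 follows.

*Step 2: $A$ has at most $4^df$ shallow sets.* Keep each point of $A$ independently with probability $\frac12$. A shallow set becomes a facet of the retained set with probability at least $4^{-d}$. Apply Step 1 to the retained set and take expectations.

*Step 3: Count the cuts.* Let $F$ be a cut. The affine functions that are nonpositive on $F$ and nonnegative on $A\setminus F$ form a nonzero polyhedral cone in a space of dimension $d+1$. The cone contains no line, since $A$ affinely spans $\mathbb R^d$. A generator $\psi$ of an extreme ray vanishes on at least $d$ points of $A$, and on exactly $d$ by general position.

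These $d$ points form a shallow set, because $A\cap\{\psi<0\}\subset F$. Moreover $F$ is a subset of $A\cap\{\psi\le0\}$, which has at most $2d$ elements. Choosing the shallow set, the side and the subset gives at most $4^df\cdot2\cdot4^d\le(2^{13}d)^dV_1/V_0$ cuts. ∎

*Lemma 4:* Let $d\ge2$, $n>3d$, and

$$R=3\sqrt{d\ln n},\qquad \Phi=(2n)^3(2^{16}d^2R)^d.$$

With probability at least $1-n^{-d}$, all $|z_t|\le R$ and every subset of $\{z_1,\dots,z_n\}$ has at most $\Phi$ cuts. Under (5), $R=n^{o(1)}$ and $\Phi=n^{o(d)}$.

*Proof:* By Lemma 1, the bound on the norms fails with probability at most $n^{1-2d}$.

Let $W$ be the centered scatter matrix of $3d+1$ independent standard Gaussian points. It has the law of $G^{\mathsf T}G$ for a $3d\times d$ standard Gaussian matrix $G$. So $\det W$ is a product of independent variables $\chi_\nu^2$, $2d+1\le\nu\le3d$. Since

$$\mathrm E(\chi_\nu^2)^{-d}=\prod_{l=1}^d(\nu-2l)^{-1}\le1,$$

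we have $\Pr\{\det W\le(2n)^{-6}\}\le(2n)^{-6d}$. By (2) and a union bound, every set of $3d+1$ data points has $\det W>(2n)^{-6}$, except with probability $(2n)^{-2d}$.

Apply the Cauchy–Binet formula to the matrix whose columns are $(1,z)$, with $z$ ranging over these points. If $P$ is their convex hull, it gives

$$(3d+1)\det W\le2^{3d+1}(d!\operatorname{vol}P)^2.$$

Hence $\operatorname{vol}P\ge V_0:=(2n)^{-3}(4d)^{-d}$. General position holds almost surely, so Lemma 3 applies with $V_1=(2R)^d$. ∎

*Lemma 5:* Let $v$ be a unit vector and $z_j=u_jv+g_j$, $1\le j\le k$, where $g_j\perp v$ and $1\le u_j\le1+h\le2$. Suppose that, for some $s>0$,

$$\Big|\sum_{j\ge2}\beta_jg_j\Big|\ge s\sum_{j\ge2}|\beta_j|\quad\text{for all real }\beta_j.$$

Suppose also that $|g_1+\sum_{j\ge2}\omega_jg_j|\le\rho\le s/2$ for some $\omega_j\ge0$. Then for $S=\{z_1,\dots,z_k\}$ and $\lambda\le1/(2k)$, the angle between $w_S$ and $v$ is at most $2\rho+8h/s$.

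*Proof:* Let $\bar z=\sum\alpha_jz_j=\bar uv+\bar g$ be the point of least norm in $\operatorname{conv}S$. Then $\langle\bar z,z_j\rangle\ge|\bar z|^2\ge1$, and the first inequality is an equality when $\alpha_j>0$. Since $c\ge1$, condition (3) gives $w_S=\bar z/|\bar z|^2$.

Normalize $(1,\omega_2,\dots,\omega_k)$ to a probability vector $\alpha'$, and write $\sum\alpha_j'z_j=u'v+g'$. Then $|g'|\le\rho$. Put $\Delta=|\bar g-g'|$, $t=\alpha_1/\alpha_1'$ and $\beta=\alpha-t\alpha'$. We have $\beta_1=0$ and $|1-t|\le\|\beta\|_1$, so

$$s\|\beta\|_1\le|\bar g-tg'|\le\Delta+\rho\|\beta\|_1.$$

Thus $\|\alpha-\alpha'\|_1\le2\|\beta\|_1\le4\Delta/s$. The minimality of $\bar z$ gives

$$\langle\bar g,\bar g-g'\rangle\le\bar u(u'-\bar u)\le2h\|\alpha-\alpha'\|_1\le8h\Delta/s.$$

Hence $\Delta^2\le(8h/s+\rho)\Delta$ and $|\bar g|\le2\rho+8h/s$. The claim follows because $\bar u\ge1$. ∎

### C. Proofs of the Lower Bounds

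We identify samples with their indices. If $w_S\ne0$ has at most $k$ support vectors, collect equal samples to write $w_S=\sum_{l\in F}b_lz_l$, where $1\le|F|\le k$ and $0<b_l\le kc$. By (3), the function $\langle w_S,\cdot\rangle-1$ is nonpositive on $F$ and nonnegative on the other accepted samples. It vanishes at each $l\in F$ with $b_l<c$.

*Proof of Theorem 1:* We may assume that $\epsilon<1-\mu$. Write $z_t=u_tw_*+g_t$ with $g_t\perp w_*$, and put

$$\theta_0=n^{-\mu-\epsilon},\qquad h=4R\theta_0,\qquad \Psi=4^dn^5\Phi.$$

Then $nh\ge1$ and $\Psi=n^{o(d)}$. For an index set $H$ and $i\in H$, let

$$\rho(H,i)=\operatorname{dist}\big(g_i,\operatorname{span}\{g_l:l\in H\setminus\{i\}\}\big).$$

Let $A_t$ be the set accepted up to time $t$. Let $\mathcal C_t$ be the family of cuts of $A_t$ if there are at most $\Phi$ of them, and the empty family otherwise. Because the sampler is one-pass, the samples after time $t$ are independent of $(\mathcal C_t,z_1,\dots,z_t)$.

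*Step 1: Two uniform estimates.* Except with probability $1/n$, for all $i$ and all $H\in\mathcal C_{i-1}$ with $|H|<k$,

$$\rho(H\cup\{i\},i)\ge\Psi^{-1/(d-k)}. \tag{8}$$

Indeed, the span has codimension at least $d-k$ in $w_*^\perp$. By (2) and Lemma 2, the total failure probability is at most $2n\Phi/\Psi$.

Next take $H\in\mathcal C_t$, $i\in H$ and $J\subset\{t+1,\dots,n\}$, with $j=|J|\ge1$ and $|H|+j\le k$. Call $J$ *thin* if the numbers $u_l$, $l\in J$, differ pairwise by at most $h$. Except with probability $1/n$, all such choices with $J$ thin satisfy

$$\rho(H\cup J,i)\ge\rho(H,i)\,\big(\Psi(nh)^j\big)^{-1/(d-|H|-j)}. \tag{9}$$

To see this, condition on the history up to time $t$. By (2), the samples in $J$ may be treated as standard Gaussian at the cost of a factor $2^j$. Their $u$- and $g$-components are then independent. So $J$ is thin and violates (9) with probability at most

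$$2^j\,h^{j-1}\,2^d\,\Psi^{-1}(nh)^{-j}.$$

There are at most $n^j$ sets $J$ of size $j$. Summing over $J,j,i,H,t$ gives at most $4^dk^2n\Phi/(h\Psi)\le1/n$.

From now on assume (8), (9) and the event of Lemma 4. Suppose, for a contradiction, that some $w_S$ has at most $k$ support vectors and $\theta(w_S)<\theta_0$.

*Step 2: An upper bound on one distance.* Write $w_S=w_1w_*+w_\perp$ with $w_\perp\perp w_*$. Then $w_1>0$ and $|w_\perp|\le2\theta_0w_1$. Let $b_{\max}=\max_lb_l$, and let $i$ be the *last* index in $F$ with $b_i\ge b_{\max}/k$. Since $w_\perp=\sum b_lg_l$,

$$b_i\,\rho(F,i)\le|w_\perp|\le2\theta_0kRb_{\max}.$$

Therefore

$$\rho(F,i)\le2k^2R\theta_0=n^{-\mu-\epsilon+o(1)}. \tag{10}$$

Every $l\in F$ with $l>i$ has $b_l<b_{\max}/k\le c$, and so $w_1u_l+\langle w_\perp,g_l\rangle=1$. Thus $|u_l-1/w_1|\le2R\theta_0$, and these later indices form a thin set.

*Step 3: A lower bound on the same distance.* Fix $N=\lceil2/(\epsilon(1-\kappa))\rceil$. Divide the indices of $F$ after $i$, in time order, into at most $N$ nonempty blocks $J_1,J_2,\dots$ of size at most $M=\lceil k/N\rceil$. Put $F_0=F\cap[1,i]$, $F_q=F_{q-1}\cup J_q$ and $k_q=|F_q|$.

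For every $t$, the function $\langle w_S,\cdot\rangle-1$ shows that $F\cap[1,t]$ is a cut of $A_t$. Hence $F\cap[1,t]\in\mathcal C_t$. Applying (8) to $F_0\setminus\{i\}$ and then (9) to each block, we get

$$\rho(F,i)\ge\Psi^{-(N+1)/(d-k)}(nh)^{-\Sigma},\qquad \Sigma=\sum_q\frac{k_q-k_{q-1}}{d-k_q}.$$

For $k_{q-1}\le s\le k_q$ we have $d-s\le(d-k_q)\big(1+M/(d-k)\big)$. Consequently

$$\Sigma\le\Big(1+\frac M{d-k}\Big)\int_0^k\frac{ds}{d-s}\le\Big(1+\frac\epsilon2+o(1)\Big)\ell.$$

Now $\Psi^{(N+1)/(d-k)}=n^{o(1)}$, $nh\le n^{1-\mu+o(1)}$ and $(1-\mu)\ell=\mu<1$. It follows that $\rho(F,i)\ge n^{-\mu-\epsilon/2-o(1)}$, which contradicts (10) for large $C$. The excluded events have total probability at most $3/n$. ∎

*Proof of Theorem 3:* Let $E=\operatorname{span}\{w_*,w_0\}$, and now let $g_t$ be the projection of $z_t$ on $E^\perp$. Condition on $w_0$, the sampler's randomness, the labels and the projections of the inputs on $E$. The accepted index set $A$ is then fixed, and the $g_t$ are independent standard Gaussian vectors.

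For $F\subset A$ with $1\le|F|\le k$, let $q_F$ be the point of least norm in the affine hull of $\{g_l:l\in F\}$. Suppose that all $|z_t|\le R$ and that $F$ is the support set of a solution with $\theta(w_S)<n^{-\epsilon}$. Then $F$ is a cut of $A$, and

$$|q_F|\le\frac{|\sum b_lg_l|}{\sum b_l}\le\rho:=Rn^{-\epsilon}.$$

For large $C$ we have $\rho\sqrt k<1$.

Fix $F$, and let $\bar g$ be the mean of its vectors $g_l$. Condition further on the samples outside $F$ and on the differences $g_l-\bar g$, $l\in F$. Let $U$ be the orthogonal complement of these differences in $E^\perp$, so that $\dim U\ge d-k-1$. Condition also on the component of $\bar g$ orthogonal to $U$. The only remaining randomness is $q_F\sim N(0,I_U/|F|)$, and changing $q_F$ translates all points of $F$ together.

Suppose that some value $q$ of $q_F$ with $|q|\le\rho$ makes $F$ a cut, and let $a$ be the gradient of the separating function. Every value with $\langle a,q_F\rangle\le\langle a,q\rangle$ then makes $F$ a cut as well. These values have probability at least $\Pr\{N(0,1)\le-1\}>1/7$. Whether or not such a $q$ exists, Lemma 2 therefore gives

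$$\Pr\{F\text{ is a cut},\ |q_F|\le\rho\}\le7(\rho\sqrt k)^{d-k-1}\Pr\{F\text{ is a cut}\}.$$

By Lemma 4, the unconditional expected number of cuts of $A$ is at most $\Phi+(n+1)^dn^{-d}\le\Phi+3$. Summing over $F$ and removing the conditioning, we bound the failure probability by

$$n^{-d}+7(\rho\sqrt k)^{d-k-1}(\Phi+3)=n^{-d}+n^{-\epsilon(1-\kappa)d+o(d)}\le3/n.\qquad\blacksquare$$

## IV. An Optimal Sampling Scheme

### A. New Sampling Algorithm

The proof of Theorem 1 suggests accepting samples that lie in a thin slab and shrink a residual as quickly as possible.

---

**Algorithm 1** Residual Sampling for SVMC

---

**Step 1:** Given a unit vector $v$, set $h=n^{-\mu}$ and $p=d^3n^{\mu-1}$. Write each candidate as $z=uv+g$ with $g\perp v$. Reject it unless $1\le u\le1+h$.

**Step 2:** Accept the first candidate that passes Step 1. Set $r=-g$, $V=\{0\}$ and $j=2$.

**Step 3:** For the next candidate that passes Step 1, let $f$ be the unit vector along the component of $g$ orthogonal to $V$. Let $\phi$ be the angle between $f$ and $r$.

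**Step 4:** If $\phi<\pi/2$ and $\sin^{d-j}\phi\le p$, accept the candidate and replace $(r,V,j)$ by $(r-\langle r,f\rangle f,\ V+\mathbb Rf,\ j+1)$. Otherwise reject it.

**Step 5:** Stop if $k$ samples have been accepted or the dataset is exhausted. Otherwise return to Step 3.

---

*Remark 2:* The update of $r$ is that of orthogonal matching pursuit [15]. SVMC requires nonnegative coefficients, so we must also prove that the pursuit produces them. The algorithm uses $O(d^2)$ operations per candidate. Its state $(r,V,j)$ is a Markov chain, but the accepted samples are not claimed to form a uniformly ergodic chain as in [4].

### B. Proofs of the Upper Bounds

*Proof of Theorem 2:* Run the algorithm on an infinite stream, and renumber the accepted samples as $z_j=u_jv+g_j$, $1\le j\le k$.

*Step 1: Reduce to Gaussian candidates.* Given the past, let $B_j$ be the acceptance region at stage $j$, and let $\nu_j$ be the standard Gaussian law conditioned on $B_j$. For $j\ge2$ and a Gaussian candidate, $f$ is uniform on the unit sphere of a space of dimension $d-j+1$. The test in Step 4 of the algorithm is passed with probability at least

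$$\frac1\pi\int_0^{\arcsin p^{1/(d-j)}}\sin^{d-j-1}s\,\cos s\,ds\ge\frac p{\pi d}.$$

The slab has Gaussian measure at least $h/20$. So every $B_j$ has Gaussian measure at least $hp/(63d)=d^2/(63n)$.

Under $\nu_j$ the length $|g|$ keeps its Gaussian law, so $\mathrm E|z|\le2+\sqrt d$. By (1),

$$\mathrm E_{\nu_j}\big|\eta(\langle w_*,z\rangle)-\eta(1)\big|\le\xi:=L\big(h+d^{-2}(2+\sqrt d)\big)=o(1/d).$$

Since $\eta(1)\ge\frac12$, formula (2) has two consequences once $\xi\le\frac14$. First, each candidate is accepted with probability at least $d^2/(126n)$. By Markov's inequality, $k$ samples are accepted within $n$ candidates except with probability $126/d$. Second, the conditional law of $z_j$ is within $4\xi$ of $\nu_j$ in total variation. At a cost of $4k\xi=o(1)$ in probability, we may assume that these conditional laws are exactly the $\nu_j$.

*Step 2: Bound the residual.* Let $f_j,\phi_j,r_j$ be the values at the $j$th acceptance, with $r_j$ taken after the update and $r_1=-g_1$. Put $\gamma_j=\langle r_{j-1},f_j\rangle$. Then

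$$r_j=r_{j-1}-\gamma_jf_j,\qquad |r_j|=|r_{j-1}|\sin\phi_j,\qquad \gamma_j=|r_j|\cot\phi_j.$$

With probability $1-o(1)$ we have $|g_1|\le d$. Since $\sum_{j=2}^k1/(d-j)=\ell+o(1)$, it follows that

$$|r_k|\le d\,p^{\ell+o(1)}=n^{-\mu+o(1)}. \tag{11}$$

*Step 3: Show that the coefficients are positive.* For $j\ge2$ write $g_j=\sum_{2\le i\le j}T_{ij}f_i$. Acceptance restricts only $u_j$ and $f_j$. Given the past, the entries $T_{ij}$, $i<j$, are therefore $N(0,1)$, and $T_{jj}$ is $\chi_{d-j+1}$. They are independent of each other and of $f_j$. The law of $f_j$ depends on the past only through $g_1,f_2,\dots,f_{j-1}$.

Hence the triangular matrix $T$ is independent of $(g_1,f_2,\dots,f_k)$, and so of $\gamma$. It has the law in Lemma 1 for a $(d-1)\times(k-1)$ matrix. With $s=(1-\sqrt\kappa)/2$, we get with probability $1-o(1)$

$$\|T^{-1}\|\le\frac1{s\sqrt d}. \tag{12}$$

Let $\omega=T^{-1}\gamma$. Then $g_1+\sum_{j\ge2}\omega_jg_j=-r_k$, and

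$$T_{ii}\omega_i=\gamma_i-\sum_{j>i}T_{ij}\omega_j.$$

In particular $\omega_k>0$. For $i<k$, the vector $\omega_{>i}$ depends only on $\gamma$ and the rows of $T$ below row $i$. So the sum equals $\zeta_i|\omega_{>i}|$, where $\zeta_i\sim N(0,1)$.

The inverse of a lower right block of $T$ is the corresponding block of $T^{-1}$. Under (12),

$$|\omega_{>i}|\le\frac{|\gamma_{>i}|}{s\sqrt d}\le\frac{|r_i|}{s\sqrt d}.$$

On the other hand $\cot^2\phi_i\ge p^{-2/d}-1\ge2\ln(1/p)/d$. Thus $\omega_i>0$ whenever $|\zeta_i|<s\sqrt{2\ln(1/p)}$. This holds for all $i$ except with probability $2kp^{s^2}=o(1)$.

*Step 4: Apply Lemma 5.* Its first hypothesis follows from (12), because $k\le d$. Its second holds with $\rho=|r_k|$, by (11) and Step 3. The angle between $w_S$ and $v$ is therefore at most $2|r_k|+8h/s\le n^{-\mu+o(1)}$. The triangle inequality for angles finishes the proof. ∎

*Proof of Corollary 1:* Part 1) follows from Theorem 1 and (4).

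For part 2), reject the first $\lfloor n/2\rfloor$ samples and let $v$ be the direction of their mean $\bar z$. By (2) and regularity, $\mathrm E\bar z=\tau w_*$ for a constant $\tau>0$ depending only on $\eta$. Also $\mathrm E|\bar z-\tau w_*|^2\le3d/n$. So $|\bar z-\tau w_*|\le d/\sqrt n$ except with probability $3/d$, and then $\theta(v)\le n^{-1/2+o(1)}\le d^{-2}$. Apply Theorem 2 to the remaining samples and use (4).

Finally, $\mu\ge\frac12$ exactly when $\ell\ge1$, that is, when $\kappa\ge1-1/e$. ∎

## V. Discussion

### A. The Effect of a Second Pass

The restriction to one pass in Theorem 1 is essential. A sampler with two passes can memorize the dataset and then accept any subset. The following comparison uses a standard second-moment argument for subset sums, as in [6], and we claim no novelty for it.

*Proposition 1:* Under (5), with probability $1-o(1)$, some set $S$ of $k$ samples and some $\lambda$ give $\theta(w_S)\le n^{-\kappa+o(1)}$.

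*Proof:* Write $z_t=u_tw_*+g_t$. With probability $1-o(1)$, at least $n/10$ samples have $u_t\ge1$. Their vectors $g_t$ are independent and standard Gaussian. Form $k$ groups of $M=\lfloor n/(10k)\rfloor$ such samples. Put $q=M/k^2$ and $\sigma=q^{-k/(d-1)}=n^{-\kappa+o(1)}$.

Let $Q$ be the law of $k$ standard Gaussian vectors after their mean is multiplied by $\sigma$ and their differences are kept. The marginal of $j$ of them has likelihood ratio at most

$$\big(1-(1-\sigma^2)j/k\big)^{-(d-1)/2}\le q^j$$

with respect to the standard Gaussian law. Call a tuple good if $|\sum g_i|\le\sigma kd$. This event has $Q$-probability $1-o(1)$.

Let $Y$ be the average, over all tuples with one sample from each group, of the likelihood ratio of $Q$ times the indicator of being good. Then $\mathrm EY=1-o(1)$. The expected product of two terms sharing exactly $j$ samples is at most $q^j$, so $\mathrm EY^2\le(1+q/M)^k=1+o(1)$. A good tuple therefore exists with probability $1-o(1)$. For large $\lambda$, (3) gives $w_S=c\sum z_i$, and hence $\theta(w_S)\le\sigma d$. ∎

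Since $\ell<\kappa/(1-\kappa)$, we have $\mu<\kappa$. The three classes in Table I thus have different exponents.

**TABLE I.** Best exponent $a$ in $\theta(w_S)=n^{-a+o(1)}$ with at most $\kappa d$ support vectors, when $w_*$ is known

| Sampler | Exponent | Value at $\kappa=1/2$ |
|---|---|---|
| Score-based, any number of passes | $0$ | $0$ |
| One pass | $\ell/(1+\ell)$ | $0.409\ldots$ |
| Two passes, unlimited computation | at least $\kappa$ | at least $0.5$ |

### B. Explanation of the Exponent

The proofs can be read informally as follows. To reach angle $n^{-a}$, the support vectors on the margin must lie in a slab of width about $n^{-a}$, which contains about $n^{1-a}$ candidates. The $j$th support vector can shrink the residual by the factor $n^{-(1-a)/(d-j)}$. Multiplying these factors gives $a=(1-a)\ell$, that is, $a=\mu$. Lemma 4 shows that accepting extra samples creates only $n^{o(d)}$ possible partial support sets at each time, which is too few to change this balance.

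## VI. Conclusion

For linear SVMC without offset on Gaussian inputs, in the regime (5), we found the exact exponent in the trade-off between sparsity and accuracy under one-pass sampling. With regular label noise, learning rates arbitrarily close to $n^{-1}$ are attainable with $\kappa d$ support vectors exactly when $\kappa\ge1-1/e$. Score-based sampling attains no polynomial rate for any fixed $\kappa<1$.

The results are asymptotic and make no numerical prediction for the benchmark datasets of [4]. The regime in which $n$ is proportional to $d$ remains open, as does the corresponding question for nonlinear kernels.
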